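\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}

\title{A Short Proof of Sparsistency for\\ Partially Linear Additive Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary, finite-sample proof that the $L_1$-regularized pseudo-profile likelihood estimator of Geng, Yan, Kolar and Koyejo is $\sqrt n$-sparsistent. The main step is a bound on the norm of the local linear smoother that holds for every dataset and replaces all the kernel asymptotics of the original argument. We also correct a misstated signal condition and, separately, treat growing dimension.
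\end{abstract}

\section{Introduction}

An observed confounder, such as head motion in brain imaging, can change the conditional independence graph of a random vector. \citet{geng2019} introduced the partially linear additive Gaussian graphical model (PLA-GGM) for this situation. Their estimator removes the confounding with a local linear smoother and then solves a lasso problem. Their main theorem says that it recovers the unconfounded graph with a penalty of order $\sqrt{\log p/n}$.

The original proof starts from a uniform law for kernel averages \citep{mack1982}. It expands three local moment matrices, inverts one of them, and refers to an argument of \citet{fan2005} for the bias. It then uses chi-squared tail bounds, a fixed point theorem and a primal-dual witness. This raises a question: \textbf{\emph{can sparsistency be proved without finding the limit of the smoother?}} We show that it can. It is enough that the smoother is bounded and reproduces its own regressors.

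\paragraph{Main Contributions}
\begin{itemize}
\item We bound the smoother deterministically, using the fact that the leverages of a least squares fit sum to its rank. No local moment matrix has to converge, or even be well conditioned.
\item We write the bias exactly as a pairing of two vectors, one supported on the unconfounded samples and one on the confounded samples. One application of the Cauchy--Schwarz inequality then gives the required order $h^4$.
\item We obtain a self-contained proof with explicit constants (Supplement~\ref{sec:proof}). It does not need the original fifth assumption, the upper bound on the penalty, or a sufficiently large sample.
\end{itemize}

\section{Modeling}

We observe independent copies $(\bz_i,g_i)$, $i\in[n]$, of $(\bZ,G)\in\RR^p\times\RR$, where $p\ge2$. The confounder $G$ has density $f$. Given $G=g$, the vector $\bZ$ is Gaussian with density proportional to
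\[
\exp\Big\{\sum_j\Omega_{jj}(g)z_j+\sum_{j<k}\Omega_{jk}(g)z_jz_k-\frac12\sum_jz_j^2\Big\},
\qquad \bO(g)=\bO_0^*+\bR(g).
\]
The matrices are symmetric, and $\bR(g)=0$ for $|g|\le g^*$, where $g^*>0$ is known. The target is the off-diagonal support of $\bO_0^*$.

Let $\bx_{ij}$ be $\bz_i$ with its $j$th entry set to $1$. Let $\bx_j$ be the $n\times p$ matrix with rows $\bx_{ij}^\top$, and let $\by_j=(z_{ij})_{i\in[n]}$. Completing the square in $z_j$ gives
\begin{equation}\label{eq:reg}
\by_j=\bx_j\bO^*_{0\cdot j}+M_j+\xi_j,\qquad (M_j)_i=M_{ij}:=\bx_{ij}^\top\bR_{\cdot j}(g_i),
\end{equation}
where $\xi_j\sim N(0,\bI_n)$ is independent of $(\bx_j,g_1,\dots,g_n)$.

Products and quotients of vectors are taken entrywise. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $t_\pm=\max(\pm t,0)$. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum.

\section{Pseudo-Profile Likelihood Method}

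\subsection{The Smoother}

Fix a bandwidth $h\in(0,1)$, a symmetric kernel density $\psi$, and a smoothed indicator $\iota:\RR\to(0,1]$ that equals $1$ for $|g|\ge g^*$. We also write $\iota$ for the vector with entries $\iota_i=\iota(g_i)$. Let $\bW_i$ be diagonal with entries $w_{il}=\psi(|g_i-g_l|/h)$, and let $\bD_{ij}$ be the $n\times2p$ matrix with $l$th row $\iota_l\,[\,\bx_{lj}^\top,\ \frac{g_l-g_i}{h}\bx_{lj}^\top\,]$. The smoother $\bS_j$ is the $n\times n$ matrix with $i$th row
\[
[\,\bx_{ij}^\top,\ 0\,]\,(\bD_{ij}^\top\bW_i\bD_{ij})^{-1}\bD_{ij}^\top\bW_i .
\]
The inverse cannot exist unless $n\ge2p$, which we assume throughout. If it still fails to exist, we use the Moore--Penrose inverse.

Two properties follow from the definition. The column space of $\bD_{ij}$ is
\[
V_j=\big\{(\iota_l\,\bx_{lj}^\top\beta(g_l))_{l\in[n]}:\ \beta:\RR\to\RR^p\text{ affine}\big\}.
\]
It has dimension at most $2p$ and \emph{does not depend on $i$}. For $v\in\RR^n$, let $\phi^{(i)}=\bD_{ij}(\bD_{ij}^\top\bW_i\bD_{ij})^{-1}\bD_{ij}^\top\bW_iv\in V_j$ be the weighted least squares fit. Row $i$ of $\bD_{ij}$ is $\iota_i[\bx_{ij}^\top,0]$, and $\bW_i^{1/2}\phi^{(i)}$ is the orthogonal projection of $\bW_i^{1/2}v$ onto $\bW_i^{1/2}V_j$. Hence
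\begin{equation}\label{eq:proj}
\iota_i(\bS_jv)_i=\phi^{(i)}_i,\qquad \sum_lw_{il}\big(\phi^{(i)}_l\big)^2\le\sum_lw_{il}v_l^2 .
\end{equation}
If $\psi(0)>0$, or if the inverses exist, then $\phi^{(i)}_i=v_i$ for $v\in V_j$. In particular,
\begin{equation}\label{eq:repro}
\bS_j(\iota x)=x\qquad\text{for every column $x$ of }\bx_j .
\end{equation}

\subsection{$L_1$-Regularized MaPPLE}

The negative log pseudo-profile likelihood, divided by $n$, is
\[
F(\bO_0)=\frac1{2n}\sum_{j=1}^p\norm{(\bI-\bS_j)(\by_j-\bx_j\bO_{0\cdot j})}^2 .
\]
We regard a symmetric matrix as the vector of its entries on and above the diagonal. The regularized maximal pseudo-profile likelihood estimator (MaPPLE) is
\begin{equation}\label{eq:est}
\hat\bO_0\in\operatorname*{arg\,min}_{\bO_0}\ F(\bO_0)+\lambda\sum_{j<k}|\Omega_{0jk}| .
\end{equation}

\section{Sparsistency of the $L_1$-Regularized MaPPLE}

\subsection{Assumptions}

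These are the first four assumptions of \citet{geng2019}.

\begin{assumption}\label{a1}
The quantity $c_n=\sqrt{\log(1/h)/(nh)}+h^2$ satisfies $c_n^2\le C_1\sqrt{\log p/n}$.
\end{assumption}

\begin{assumption}\label{a2}
With $m(g)=\EE(\bZ\bZ^\top\mid G=g)$, the entries of $m$, $\iota^2m$ and $(\iota^2m)^{-1}$ are Lipschitz in $g$.
\end{assumption}

\begin{assumption}\label{a3}
The support of $G$ is bounded, and on it $f$ is Lipschitz and bounded away from zero. The function $\bR$ is twice continuously differentiable.
\end{assumption}

Let $A$ and $N$ index the nonzero and the zero off-diagonal entries of $\bO_0^*$. Let $D$ index the diagonal, and put $S=A\cup D$. Since $F$ is a convex quadratic, $\bH=\nabla^2F$ is constant and positive semidefinite.

\begin{assumption}\label{a4}
$\norm{\bH_{NS}\bH_{SS}^{-1}}_\infty\le1-\alpha$ and $\norm{\bH_{SS}^{-1}}_\infty\le C_2$, where $0<\alpha<1$.
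\end{assumption}

The matrix $\bH$ depends on the sample, so Assumption~\ref{a4} is an event. The original fifth assumption bounds the Taylor remainder of $\nabla F$. That remainder is zero, and we omit the assumption.

We use Assumptions~\ref{a2} and~\ref{a3} only through the following bounds. For some $B\ge1$, all $j$, and all $g$ in the support of $G$,
\begin{equation}\label{eq:B}
\begin{gathered}
f(g)\le B,\qquad \iota(g)\ge1/B,\qquad \EE(Z_j^2\mid G=g)\le B^2,\\
1-\iota(g)\le B(g^*-|g|)_+,\qquad \EE(M_{ij}^2\mid g_i=g)\le B^2(|g|-g^*)_+^4 .
\end{gathered}
\end{equation}
To see this, work on a compact interval containing the support and $\pm g^*$. Lipschitz functions on bounded sets are bounded, and $\iota^{-2}\bI=m(\iota^2m)^{-1}$. This gives the first line. As $m_{11}\ge1$, the function $\iota^2=(\iota^2m)_{11}/m_{11}$ is Lipschitz. Hence so is $\iota$, and $\iota(\pm g^*)=1$ gives the fourth bound. The last bound is Taylor's theorem, since $\bR$ and $\bR'$ vanish at $\pm g^*$.

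\citet{geng2019} do not list conditions on the kernel. Their proof inherits them from \citet{mack1982} and \citet{fan2005}, the latter working with compactly supported kernels. We state ours explicitly: after enlarging $B$ if necessary,
\begin{equation}\label{eq:K}
\psi(t)\ge1/B\ \text{ for }|t|\le1/B,\qquad \psi(t)\le B(1+|t|)^{-12}\ \text{ for all }t .
\end{equation}
This covers every continuous compactly supported kernel with $\psi(0)>0$, as well as the uniform, Gaussian, Laplace and logistic kernels. We make no claim about heavier tails.

\subsection{Main Theoretical Results}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:K} hold, and let $\epsilon\in(0,1)$. There is a constant $C_4$, depending only on $\epsilon,C_1,B$ and $p$, for which the following holds with probability at least $1-\epsilon$. If Assumption~\ref{a4} is satisfied and
\[
\lambda\ge\frac4\alpha C_4\sqrt{\frac{\log p}{n}},
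\]
then $\hat\bO_0$ is unique, $\hat\bO_{0N}=0$, and $\norm{\hat\bO_0-\bO_0^*}_\infty\le\frac54C_2\lambda$. If also
\begin{equation}\label{eq:min}
r:=4C_2\lambda\le\min_{(j,k)\in A}|\Omega^*_{0jk}|,
\end{equation}
then $\hat\bO_0$ and $\bO_0^*$ have the same edges, with the same signs.
\end{theorem}

This is Theorem~1 of \citet{geng2019}. In their range $\lambda\le C_5\sqrt{\log p/n}$, the error is at most $\frac54C_2C_5\sqrt{\log p/n}$. Their printed statement has $\norm{\bO^*_{0S}}_\infty$ on the right of \eqref{eq:min}, although their discussion refers to the smallest nonzero entry. With the largest entry the statement is false, as Supplement~\ref{sec:example} shows.

The original assumptions are not uniform in $p$, and the original kernel expansions are for a fixed model. Theorem~\ref{thm:main} likewise lets $C_4$ depend on the model. When the assumptions are made uniform, the dependence on $p$ can be removed. The next result is an extension and is not used to prove Theorem~\ref{thm:main}. It also allows $\psi(0)=0$.

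\begin{theorem}\label{thm:high}
Suppose that Assumption~\ref{a1} and \eqref{eq:B} hold, and that $\psi$ is Lipschitz and vanishes outside $[-1,1]$. Let the support of $G$ be an interval of length at least $2h$. On this interval, suppose that $f\ge1/B$ and that the conditional second moment matrix of $(1,\bZ)$ given $G=g$ has all its eigenvalues in $[1/B,B]$. Then there are constants $C_4(\epsilon,C_1,B,\psi)$ and $C_6(B,\psi)$, independent of $p$, such that the conclusion of Theorem~\ref{thm:main} holds whenever $nh\ge C_6\big(p+\log\frac1{h\epsilon}\big)$.
\end{theorem}

\section{Related Methods}

\subsection{Profile Least Squares}

The closest work is \citet{geng2019}, and we know of no other proof of their theorem. We keep their plan of bounding $\nabla F(\bO_0^*)$ through a bias term and a noise term. The principle that profiling leaves a product of two smoothing errors goes back to \citet{speckman1988}. \citet{fan2005} develop it for varying coefficients. In our proof the product comes from \eqref{eq:repro} and from the vanishing of $1-\iota$ and $\bR$ at $\pm g^*$.

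\subsection{Stability of Local Smoothers}

Bounds for local polynomial smoothers usually rest on a lower bound for the eigenvalues of the local moment matrix \citep[Section~1.6]{tsybakov2009}. See \citet{koudstaal2019} for a resulting operator norm bound, and \citet{tapiro2026} for eigenvalue bounds under random designs. Our Lemma~\ref{lem:stable} is closer to the covering arguments of \citet{devroye1980} and \citet{spiegelman1980}, which verify the boundedness condition of \citet{stone1977} for kernel averages. We use leverages where those arguments use the reciprocal mass of a cell. Expressing off-diagonal decay through weighted norms is a standard device \citep{combes1973}.

\subsection{Support Recovery}

The original proof follows the primal-dual witness method of \citet{wainwright2009}. We use instead the direct argument of \citet[Lemmas~6.1 and~6.2]{vandegeer2009}. Lemma~\ref{lem:lasso} is their argument with a noise term and unpenalized coordinates, and we claim no novelty for it.

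\section{Conclusions and Future Works}

Sparsistency of the MaPPLE follows from a trace identity, exact reproduction of the regressors, and scalar Gaussian tail bounds. The smoother bound makes no distributional assumption, so it may be useful for other profile estimators. The analysis still assumes incoherence of the sample Hessian. Replacing this by a population condition is a natural next step.

\appendix
\section*{Supplements}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first reduce the theorem to a bound on $\gamma:=\nabla F(\bO_0^*)$.

\begin{lemma}\label{lem:lasso}
Suppose that Assumption~\ref{a4} holds, $\lambda>0$, and $\norm\gamma_\infty\le\alpha\lambda/4$. Then \eqref{eq:est} has a unique solution, and $\Delta=\hat\bO_0-\bO_0^*$ satisfies $\Delta_N=0$ and $\norm\Delta_\infty\le\frac54C_2\lambda$.
\end{lemma}

\begin{proof}
A minimizer exists because $F\ge0$, the penalty controls the off-diagonal entries, and $\bH_{DD}\succ0$. Any minimizer satisfies
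\[
\bH\Delta+\gamma+\lambda\zeta=0,\qquad \norm\zeta_\infty\le1,\qquad \zeta_N^\top\Delta_N=\norm{\Delta_N}_1
\]
for some subgradient $\zeta$. Define $v$ by $v_N=\Delta_N$ and $v_S=-\bH_{SS}^{-1}\bH_{SN}\Delta_N$. Assumption~\ref{a4} gives $\norm{v_S}_1\le(1-\alpha)\norm{\Delta_N}_1$. Since $\bH v$ vanishes on $S$ and $\Delta-v$ vanishes on $N$, we have $v^\top\bH\Delta=v^\top\bH v\ge0$. Therefore
\[
0\ge v^\top(\gamma+\lambda\zeta)\ge\big(\lambda-(1-\alpha)\lambda-2\norm\gamma_\infty\big)\norm{\Delta_N}_1\ge\tfrac12\alpha\lambda\norm{\Delta_N}_1 ,
\]
so $\Delta_N=0$. The objective is strictly convex on this subspace, which gives uniqueness. The error bound follows from $\Delta_S=-\bH_{SS}^{-1}(\gamma_S+\lambda\zeta_S)$.
\end{proof}

\subsection*{Bounding $\norm{\nabla F(\bO_0^*)}_\infty$}

\begin{definition}
A vector $\rho\in(0,\infty)^n$ is a \emph{weight} if $\rho_i/\rho_l\le(1+|g_i-g_l|/h)^5$ for all $i,l$. A matrix $\bS$ is \emph{$\Lambda$-stable} if $\norm{\rho\,(\bS v)}\le\Lambda\norm{\rho v}$ for every weight $\rho$ and every $v\in\RR^n$.
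\end{definition}

The all-ones vector is a weight, and so is the reciprocal of any weight.

\begin{lemma}\label{lem:grad}
Assume \eqref{eq:B}, and let $s>0$ and $\Lambda\ge1$. With probability at least $1-5p^2e^{-s}$, if every $\bS_j$ is $\Lambda$-stable and satisfies \eqref{eq:repro}, then
\[
\norm\gamma_\infty\le64B^4\Lambda^2\Big(\sqrt{\frac sn}+\frac sn+h^4\Big).
\]
\end{lemma}

\begin{proof}
Fix $j$ and a column $x$ of $\bx_j$, and drop the subscript $j$. Put $u=(1-\iota)x$. By \eqref{eq:repro}, $(\bI-\bS)x=-\bS u$. By \eqref{eq:reg}, each entry of $n\gamma$ is therefore a sum of at most two terms of the form
\begin{equation}\label{eq:split}
\langle\bS u,(\bI-\bS)M\rangle+\langle\bS u,(\bI-\bS)\xi\rangle .
\end{equation}

\emph{Bias.} Set
\[
t_i=\frac{|g_i|-g^*}{h},\qquad \rho_i=\frac{(1+(t_i)_+)^3}{(1+(t_i)_-)^2},\qquad a_i=(1+|t_i|)^{-2}.
\]
The vector $\rho$ is a weight, because $1+(t_i)_\pm\le(1+(t_l)_\pm)(1+|g_i-g_l|/h)$. Cauchy--Schwarz and stability give
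\begin{equation}\label{eq:bias}
|\langle\bS u,(\bI-\bS)M\rangle|\le\norm{\rho\,(\bS u)}\,\norm{((\bI-\bS)M)/\rho}\le2\Lambda^2\norm{\rho u}\,\norm{M/\rho}.
\end{equation}
Given $g_i$, both $u_i$ and $M_i$ are Gaussian, possibly degenerate. By \eqref{eq:B}, their conditional second moments are at most $B^4h^2(t_i)_-^2$ and $B^2h^4(t_i)_+^4$. Hence
\[
\EE(\rho_i^2u_i^2\mid g_i)\le(B^2h)^2a_i,\qquad \EE(M_i^2/\rho_i^2\mid g_i)\le(Bh^2)^2a_i .
\]
Also $\EE a_i\le2Bh\int_\RR(1+|t|)^{-2}dt=4Bh$. Apply Lemma~\ref{lem:chernoff} below to $\rho u/(B^2h)$ and to $M/(Bh^2\rho)$. With probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:layer}
\norm{\rho u}\,\norm{M/\rho}\le4B^3h^3(4Bnh+s).
\end{equation}

\emph{Noise.} The vector $b=(\bI-\bS)^\top\bS u$ is a function of $(\bx_j,g_1,\dots,g_n)$, so it is independent of $\xi$. Thus $|\langle b,\xi\rangle|\le\sqrt{2s}\,\norm b$ with probability at least $1-2e^{-s}$. Lemma~\ref{lem:chernoff}, applied to $u/B$ with $a\equiv1$, gives $\norm u\le2B\sqrt{n+s}$ with probability at least $1-e^{-s}$. Stability gives $\norm b\le2\Lambda^2\norm u$.

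Combine these bounds with \eqref{eq:split}--\eqref{eq:layer}, and take a union bound over the $p^2$ choices of $j$ and $x$. We obtain
\[
n\norm\gamma_\infty\le4\Lambda^2\Big(4B^3h^3(4Bnh+s)+2B\sqrt{2s(n+s)}\Big),
\]
which implies the claim because $h<1\le B$.
\end{proof}

\noindent\emph{Remark.} The supplement of \citet{geng2019} uses $\tilde\bS=\operatorname{diag}(\iota)\bS$ in place of the smoother in their main text. This matrix is $\Lambda$-stable whenever $\bS$ is, and $(\bI-\tilde\bS)x=(\bI-\tilde\bS)u$. The same proof therefore covers it, with the constant doubled.

\subsection*{Completing the Proof}

Under \eqref{eq:K}, identity \eqref{eq:repro} holds, and Lemma~\ref{lem:stable} below gives stability with $\Lambda^2=10B^5p$. Take $s=\log(5p^2/\epsilon)$. Then $s\le c\log p$ with $c=2+\log_2(5/\epsilon)$. We have $\log p\le n$, and Assumption~\ref{a1} gives $h^4\le C_1\sqrt{\log p/n}$. By Lemma~\ref{lem:grad}, with probability at least $1-\epsilon$,
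\begin{equation}\label{eq:C4}
\norm\gamma_\infty\le C_4\sqrt{\frac{\log p}{n}}\le\frac{\alpha\lambda}4,\qquad C_4:=64B^4\Lambda^2(2c+C_1).
\end{equation}
Lemma~\ref{lem:lasso} gives uniqueness, $\hat\bO_{0N}=0$ and the error bound. Since $\frac54C_2\lambda<r$, condition \eqref{eq:min} ensures that every entry in $A$ keeps its sign. \qed

\subsection*{Auxiliary Lemmas}

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:K}. For every dataset with $\min_i\iota_i\ge1/B$, each $\bS_j$ is $\Lambda$-stable with $\Lambda^2=10B^5p$.
\end{lemma}

\begin{proof}
Cut $\RR$ into half-open cells of length $h/B$, and identify a cell $J$ with the set $\{i:g_i\in J\}$. Let $\Pi_J$ be the orthogonal projection of $\RR^J$ onto $\{\phi|_J:\phi\in V_j\}$. For $i\in J$, define the leverage $\ell_i=(\Pi_J)_{ii}=\norm{\Pi_Je_i}^2$. Then
\begin{equation}\label{eq:lev}
\sum_{i\in J}\ell_i=\operatorname{rank}\Pi_J\le2p,\qquad
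\phi_i^2=\langle\Pi_Je_i,\phi|_J\rangle^2\le\ell_i\sum_{l\in J}\phi_l^2\quad\text{for all }\phi\in V_j .
\end{equation}
Apply the second bound to $\phi^{(i)}$. Since $w_{il}\ge1/B$ for $i,l\in J$, \eqref{eq:proj} gives
\[
(\bS_jv)_i^2\le B^2\big(\phi_i^{(i)}\big)^2\le B^3\ell_i\sum_{l=1}^nw_{il}\big(\phi^{(i)}_l\big)^2\le B^3\ell_i\sum_{l=1}^nw_{il}v_l^2 .
\]
For a weight $\rho$, \eqref{eq:K} gives $\rho_i^2w_{il}\le B\rho_l^2(1+|g_i-g_l|/h)^{-2}$. Therefore
\[
\norm{\rho\,(\bS_jv)}^2\le B^4\sum_{l=1}^n\rho_l^2v_l^2\sum_{i=1}^n\frac{\ell_i}{(1+|g_i-g_l|/h)^2}.
\]
Group the inner sum by cells. On either side of the cell containing $g_l$, the successive cells lie at distances at least $0,h/B,2h/B,\dots$ from $g_l$. By \eqref{eq:lev}, the inner sum is at most
\[
2p\Big(1+2\sum_{k\ge0}(1+k/B)^{-2}\Big)\le2p(3+2B)\le10Bp.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $(X_i,g_i)$, $i\in[n]$, be i.i.d. Suppose that $X_i$ is conditionally Gaussian given $g_i$, with $\EE(X_i^2\mid g_i)\le a(g_i)\le1$. Then $\sum_iX_i^2\le4(n\,\EE a(G)+s)$ with probability at least $1-e^{-s}$.
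\end{lemma}

\begin{proof}
This is the usual Chernoff argument. If $Y\sim N(\mu,\sigma^2)$ and $\mu^2+\sigma^2\le1$, then
\[
\EE e^{Y^2/4}=(1-\sigma^2/2)^{-1/2}e^{\mu^2/(4-2\sigma^2)}\le\sqrt2\,e^{1/4}<2 .
\]
By convexity, $\EE e^{aY^2/4}\le1+a$ for $a\in[0,1]$. Conditioning on the $g_i$ gives $\EE\exp(\sum_iX_i^2/4)\le(1+\EE a(G))^n\le e^{n\EE a(G)}$. Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:high}}

Here $C$ denotes constants that depend only on $B$ and $\psi$, and $\asymp$ means equality up to such factors. We show that, with probability at least $1-\epsilon/2$, all the matrices $\bD_{ij}^\top\bW_i\bD_{ij}$ are invertible and all the $\bS_j$ are $C$-stable. Lemma~\ref{lem:grad} then gives \eqref{eq:C4} with $\Lambda=C$ and with $\epsilon/2$ in place of $\epsilon$, and Lemma~\ref{lem:lasso} finishes the proof.

We use Theorem~5.39 of \citet{vershynin2012}. Let a $q\times d$ matrix have independent rows with second moment matrix $\bI$ and sub-Gaussian norm at most $K$. Then, for $t\ge0$, its singular values lie within $C_K\sqrt d+t$ of $\sqrt q$ with probability at least $1-2e^{-c_Kt^2}$, where $c_K,C_K>0$ depend only on $K$.

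\paragraph{Cells.}
Choose $0\le a<b\le1$ such that $\psi\ge1/C$ on $[a,b]$. The support of $G$ has length between $2h$ and $B$. Cut it into equal cells of length between $(b-a)h/4$ and $(b-a)h/2$. There are at most $C/h$ cells. We claim that, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:gram}
\sum_{l:\,g_l\in J}\big(\iota_l\,\bx_{lj}^\top\beta(g_l)\big)^2\asymp n\int_J\norm{\beta(g)}^2dg
\quad\text{for all $j$, all cells $J$ and all affine $\beta$.}
\end{equation}

Fix $j$ and $J$. By the binomial Chernoff bound, $J$ contains $q\asymp nh$ samples, except with probability $2e^{-nh/C}$. Condition on which samples these are. They remain i.i.d. The variable $Y=\iota_l\bx_{lj}^\top\beta(g_l)$ is Gaussian given $g_l$, with conditional second moment $\asymp\norm{\beta(g_l)}^2$. Hence $\EE Y^2\asymp|J|^{-1}\int_J\norm\beta^2$, and $Y$ has sub-Gaussian norm at most $C\sup_J\norm\beta$. For affine $\beta$, we have $\sup_J\norm\beta^2\le4|J|^{-1}\int_J\norm\beta^2$.

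So the vectors $\iota_l(\bx_{lj},g_l\bx_{lj})\in\RR^{2p}$, once normalized to have second moment matrix $\bI$, have sub-Gaussian norm at most $C$. Apply the cited theorem with $t=\sqrt q/4$, and take a union bound over $j$ and $J$. For $C_6$ large enough, \eqref{eq:gram} fails with probability at most $(Cp/h)e^{-nh/C}\le\epsilon/2$.

\paragraph{Stability.}
Assume \eqref{eq:gram}. Fix $j$ and a cell $J$ with left endpoint $t_0$. Let $J^+$ be the union of the cells within distance $h$ of $J$. Let $X$ have rows $\iota_l[\bx_{lj}^\top,g_l\bx_{lj}^\top]$, and let $W(t)=\operatorname{diag}\psi((g_l-t)/h)$, both indexed by the samples in $J^+$.

For $t$ in the closure of $J$, one of the intervals $t\pm h[a,b]$ lies in the support. It contains a cell $J'\subset J^+$ on which the kernel weights are at least $1/C$. The intervals $J'$ and $J^+$ have comparable lengths, so $\int_{J^+}\norm\beta^2\le C\int_{J'}\norm\beta^2$ for affine $\beta$. Thus \eqref{eq:gram} gives
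\[
0\prec X^\top X\preceq C\,X^\top W(t)X .
\]
This proves invertibility. It also shows that $Q(t)=X(X^\top W(t)X)^{-1}X^\top$ has norm at most $C$. The matrix $P(t)=Q(t)W(t)$ is Lipschitz in $t$, with $P'=QW'(\bI-P)$ almost everywhere. Hence $\norm P\le C$ and $\norm{P'}\le C/h$.

Write $v^+=v|_{J^+}$. For $g_i\in J$, \eqref{eq:proj} gives
\[
\iota_i(\bS_jv)_i=(P(g_i)v^+)_i=(P(t_0)v^+)_i+\int_J\mathbf 1\{t<g_i\}\,(P'(t)v^+)_i\,dt .
\]
By Minkowski's inequality, $\norm{(\bS_jv)|_J}\le C\norm{v^+}$. A weight varies by a bounded factor on $J^+$, so $\norm{(\rho\,(\bS_jv))|_J}\le C\norm{(\rho v)|_{J^+}}$. Each sample lies in at most $C$ of the sets $J^+$. Squaring and summing over $J$ proves stability. \qed

\section{The Signal Condition}\label{sec:example}

We show that \eqref{eq:min} cannot be replaced by $r\le\norm{\bO^*_{0S}}_\infty$. Take $p=2$, $g^*=1$ and $\bR=0$. Let $G$ be uniform on $[-\frac12,\frac12]$, and let $\iota(g)=\min\{1,\max\{\frac12,|g|\}\}$. Use the Gaussian kernel with $h=n^{-1/5}$. Set $\Omega^*_{011}=1$, $\Omega^*_{022}=0$ and $\Omega^*_{012}=\delta\in(0,\frac12]$. Assumptions~\ref{a1}--\ref{a3} hold, and $N$ is empty.

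By \eqref{eq:repro}, $(\bI-\bS_j)\bx_j=-\bx_j$, so $\Delta^\top\bH\Delta=n^{-1}\sum_j\norm{\bx_j\Delta_{\cdot j}}^2$. Thus $\bH_{DD}=\bI$. By the law of large numbers, $\bH$ tends to a positive definite limit that is continuous in $\delta\in[0,\frac12]$. So there is $C_2\ge1$, independent of $\delta$, such that $\norm\bH_\infty\le C_2$ and $\norm{\bH^{-1}}_\infty\le C_2$ with probability tending to one. On this event Assumption~\ref{a4} holds.

Choose $\lambda=1/(4C_2)$ and $\delta=1/(8C_2^3)$, so that $r=1=\norm{\bO^*_{0S}}_\infty$. Consider $\bO_0^*+\Delta$ with $\Delta_A=-\delta$ and $\Delta_D=\delta\bH_{DA}-\gamma_D$. At this point $\nabla_DF=0$, and
\[
|\nabla_AF|\le C_2^2\delta+(1+C_2)\norm\gamma_\infty=\lambda/2+o_P(1)
\]
by Lemmas~\ref{lem:grad} and~\ref{lem:stable}. With probability tending to one, this point satisfies the optimality conditions and is the unique minimizer. It has no edge, whereas $\bO_0^*$ has one.

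For any fixed $C_4$, the lower bound on $\lambda$ holds once $n$ is large. For such an $n$, the remaining printed conditions of \citet{geng2019} hold with $C_5=\lambda\sqrt{n/\log p}$ and with their remainder constant $C_3$ small enough. Any $C_3>0$ bounds the remainder, since it is zero.

\end{document}
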